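# A short proof of the minimax rate for wavelet shrinkage in the Spektor–Lord–Willis problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the minimax theorem of Ćmiel (2012) on unfolding a distribution of sphere radii from linear sections. The theorem concerns nonnegative functions on $[0;1]$ in a Besov ball $B_{\sigma pq}(M)$ that have smoothness $4\sigma/3$ near the origin and decay there at a prescribed, uniform rate. On this class, provided it contains a nonzero continuous function, the minimax squared $L^2$ risk is of order $n^{-2\sigma/(2\sigma+3)}$, and a soft-thresholded wavelet–vaguelette estimator attains this order. Both bounds are derived from the exponential formula for Poisson integrals, without Gaussian approximation or a concentration inequality. The thresholds are explicit, and the condition $\sigma>3/(2p)$ is relaxed to $\sigma>(3/p-3/2)_+$.

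*AMS subject classifications:* 62G05, 45Q05

*Keywords:* Spektor–Lord–Willis problem; Poisson inverse problem; minimax risk; soft thresholding

## 1. Introduction

An opaque body contains spheres whose centers form a homogeneous Poisson process and whose radii are independent marks in $[0;1]$. Let $f$ be the density of the radii multiplied by the mean number of centers per unit volume. A line through the body cuts chords from the spheres. Their half-lengths form a Poisson process $G^n$ on $[0;1]$ with intensity $ng$, where $n\ge 1$ is the size of the experiment and

$$
g(u)=2u\int_u^1 f(x)\,dx \tag{1}
$$

(see [14]). The Spektor–Lord–Willis problem is to estimate $f$ from $G^n$. Applications to concrete, metals and sintered materials are described in [5].

Sieved likelihood estimators were studied by Szkutnik [14], and minimax spectral estimators by Dudek and Szkutnik [10]. Ćmiel obtained the minimax rate over Besov balls, first for radii bounded away from zero [4] and then on the whole interval [5, Theorem 1]. The latter theorem is the subject of this paper; the adaptive estimator of [5] is not considered. The proof in [5] takes its two main steps from [4]: a lower bound based on Assouad's lemma, and a risk bound based on a Gaussian approximation of the empirical coefficients. The approximation has to be made again near the origin, and it leaves remainder terms that restrict the finest resolution level.

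Gaussian approximation was used for sharp rates in density estimation by Donoho et al. [9]. Other routes are known. Delyon and Juditsky [6] remove the logarithmic loss of universal thresholding by using thresholds of order $\sqrt{(j-j^*)_+}$ noise units above a critical level $j^*$. Averkamp and Houdré [2] treat non-Gaussian regression errors by truncation and deviation inequalities. For directly observed Poisson processes, Reynaud-Bouret and Rivoirard [12] obtain rates that are optimal up to a logarithm.

We keep the idea of level-dependent thresholds from [6], but let them grow *linearly* in $j-j^*$. This does not affect the rate, and it makes a single bounded exponential moment of the noise sufficient. No tail probabilities have to be estimated, and no threshold constant has to be matched to the variance. Moreover, the regions near and away from the origin have the same risk bound once $2^j$ is replaced by $2^{\theta j}$, with $\theta=4/3$ and $\theta=1$ respectively. One computation therefore covers both.

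The remaining devices are also known. The behavior of soft thresholding when the noise lies below the threshold is used in [8], and logarithmic thresholds under an exponential moment condition appear in [13]. The lower bound follows the cube construction of [1] used in [5], with a Cauchy–Schwarz argument of the kind used by Brown and Low [3]. No result of [4] or [5] enters the proof.

## 2. WVD-based coefficient estimates

Let $\phi,\psi\in C^2(\mathbb R)$ be a father and a mother wavelet with support $[0;N]$ and $\int\psi=0$. For $\chi\in\{\phi,\psi\}$ put $\chi_{jk}(x)=2^{j/2}\chi(2^jx-k)$. For each integer $J$, the functions $\phi_{Jk}$ and $\psi_{jk}$, $j\ge J$, $k\in\mathbb Z$, form an orthonormal basis of $L^2(\mathbb R)$. We extend $f$ by zero and write $\alpha_{jk}=\langle f,\phi_{jk}\rangle$ and $\beta_{jk}=\langle f,\psi_{jk}\rangle$.

For $j,k\ge0$, the wavelet–vaguelette decomposition (WVD, see [7, 5]) leads to the empirical coefficients

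$$
\hat\alpha_{jk}=\frac1n\int_0^1\frac{\phi_{jk}'(u)}{2u}\,dG^n(u),\qquad
\hat\beta_{jk}=\frac1n\int_0^1\frac{\psi_{jk}'(u)}{2u}\,dG^n(u).
$$

The soft-threshold rule is $\delta_S(x,\lambda)=\operatorname{sgn}(x)(|x|-\lambda)_+$. Our probabilistic tool is the exponential formula [11, Section 3.2]: for bounded measurable $y$,

$$
\mathbf E\exp\int y\,dG^n=\exp\Big(n\int(e^y-1)g\Big). \tag{2}
$$

**Lemma 1.** *Let $f\ge0$ be integrable, $\varepsilon>0$, $j,k\ge0$ and $2^j\le C_0\sqrt n$. Suppose that either $\theta=4/3$, or $\theta=1$ and $k2^{-j}\ge\varepsilon/2$. Put $s^2=2^{(3\theta-1)j}/n$. Then, for every $t\ge0$,*

$$
\mathbf E\big(\delta_S(\hat\beta_{jk},ts)-\beta_{jk}\big)^2\le 2\min(\beta_{jk}^2,\,4t^2s^2)+Cs^2e^{-t}. \tag{3}
$$

*The same holds with $\alpha$ in place of $\beta$. The constant $C$ depends only on the wavelets, $\varepsilon$, $C_0$ and an upper bound for $\|f\|_1$.*

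**Proof.** The argument is the same for both wavelets. Put $\gamma(u)=\psi_{jk}'(u)/(2u)$, $\beta=\beta_{jk}$ and $\xi=\hat\beta_{jk}-\beta$. Since $k\ge0$, both $\psi_{jk}$ and $\psi_{jk}'$ vanish at $0$. Hence

$$
\int\gamma g=\beta,\qquad \int|\gamma|g\le\|f\|_1\|\psi_{jk}'\|_1\le C2^{j/2},\qquad \|\gamma\|_\infty\le C2^{(3\theta-3/2)j}.
$$

The first two relations follow from (1) and Fubini's theorem. For the third, use $|\psi_{jk}'(u)|\le 2^{5j/2}\|\psi''\|_\infty u$ when $\theta=4/3$, and $u\ge\varepsilon/2$ on the support when $\theta=1$.

Let $y=\gamma/(ns)$ and $\kappa=2^{(3\theta/2-1)j}/\sqrt n\le C_0$. Then $\|y\|_\infty\le C\kappa$ and $n\int|y|g\le C/\kappa$. By (2) and the inequality $e^x-1-x\le x^2e^{|x|}$,

$$
\log\mathbf Ee^{\pm\xi/s}=n\int(e^{\pm y}-1\mp y)g\le e^{\|y\|_\infty}\|y\|_\infty\; n\int|y|g\le C.
$$

Thus $\mathbf Ee^{|\xi|/s}\le C$.

If $|\xi|\le\lambda$, then $\delta_S(\beta+\xi,\lambda)$ lies between $0$ and $\beta$, and within $2\lambda$ of $\beta$. As $\delta_S(\cdot,\lambda)$ is $1$-Lipschitz, clipping an arbitrary $\xi$ to $[-\lambda;\lambda]$ gives

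$$
|\delta_S(\beta+\xi,\lambda)-\beta|\le\min(|\beta|,2\lambda)+(|\xi|-\lambda)_+ .
$$

Take $\lambda=ts$. Since $(x_+)^2\le e^x$, the square of the last term is at most $s^2e^{-t}e^{|\xi|/s}$. Squaring and taking expectations proves (3). □

## 3. Minimax risk

Fix an integer $j_0$. For $\sigma>0$ and $1\le p,q\le\infty$, the Besov ball $B_{\sigma pq}(M)$ is defined by

$$
\|f\|_{\sigma pq}:=\|\alpha_{j_0\cdot}\|_{l_p}+\Big\|\big(2^{j(\sigma+1/2-1/p)}\|\beta_{j\cdot}\|_{l_p}\big)_{j\ge j_0}\Big\|_{l_q}\le M .
$$

Let $\varepsilon\in(0;\frac12)$. The class $\mathcal F=\mathcal F_{\sigma pq}(M,\varepsilon)$ of [5] consists of the nonnegative $f\in B_{\sigma pq}(M)$, supported in $[0;1]$, such that

* (i) $f(x)\le Ax^{(4\sigma/3-1/2)_+}$ for $0<x\le x_0$;
* (ii) $f$ coincides on $[0;\varepsilon]$ with some $f_\varepsilon\in B_{\frac{4\sigma}3pq}(M)$.

Here $A>0$ and $x_0\in(0;\varepsilon]$ are fixed. In [5], condition (i) is written with the symbol $O(\cdot)$ and is used uniformly over the class, in Eq. (12) there. Section 4 shows that this uniformity cannot be dropped.

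Put

$$
r=\min(p,2),\qquad \sigma'=\sigma+\tfrac12-\tfrac1r,\qquad m=n^{1/(2\sigma+3)},\qquad \rho=m^{-2\sigma}=n^{-2\sigma/(2\sigma+3)}.
$$

Choose levels $j_1=j_1(n)$ and $j_2=j_2(n)$ such that, for some positive constants $c_0,C_0$,

$$
2^{j_1}\asymp n^{3/(8\sigma+12)}=m^{3/4},\qquad c_0\,m^{\sigma/\sigma'}\le2^{j_2}\le C_0\sqrt n. \tag{4}
$$

Under the assumption of the theorem below, $2\sigma/3<\sigma'\le\sigma$, so $2^{j_2}\asymp\sqrt n$ is always an admissible choice. The inequalities $\max(j_0,0)\le j_1\le j_2$ and $N2^{-j_1}\le x_0/2$ hold automatically for large $n$, and we impose them for all $n$.

Split the indices $0\le k<2^j$ into two sets. Let $I_j(4/3)$ contain those with $\operatorname{supp}\psi_{jk}\subset[0;\varepsilon]$, and let $I_j(1)$ contain the rest. The estimator is

$$
\hat f_n=\sum_{0\le k<2^{j_1}}\hat\alpha_{j_1k}\phi_{j_1k}
+\sum_{j=j_1}^{j_2}\Big(\sum_{k\in I_j(1)}\delta_S(\hat\beta_{jk},\lambda_j)\psi_{jk}
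+\sum_{k\in I_j(4/3)}\delta_S(\hat\beta_{jk},\mu_j)\psi_{jk}\Big). \tag{5}
$$

This is the estimator of [5, Eq. (4)], with the index sets of its risk decomposition [5, Eq. (6)]: basis functions whose supports cross the origin are left out. In [5] the thresholds are only required to be suitably chosen. With $\log_+x=\max(\log x,0)$, we take

$$
\lambda_j=\frac{4\cdot2^{j}}{\sqrt n}\log_+\frac{2^j}{m},\qquad
\mu_j=\frac{4\cdot2^{3j/2}}{\sqrt n}\log_+\frac{2^{4j/3}}{m}. \tag{6}
$$

The loss $\|\cdot\|_2^2$ may be taken over $[0;1]$ or over $\mathbb R$.

**Theorem 1.** *Let $1\le p,q\le\infty$, $\varepsilon\in(0;\frac12)$ and $\sigma>(3/p-3/2)_+$; this includes every $\sigma>3/(2p)$. There are positive constants $D_1,D_2$ such that the following hold for all $n\ge1$.*

*(a) If $\mathcal F$ contains a nonzero continuous function, then, with the infimum over all estimators,*

$$
\inf_{\tilde f_n}\sup_{f\in\mathcal F}\mathbf E_f\|\tilde f_n-f\|_2^2\ge D_1n^{-\frac{2\sigma}{2\sigma+3}}.
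$$

*(b) The estimator given by (4)–(6) satisfies*

$$
\sup_{f\in\mathcal F}\mathbf E_f\|\hat f_n-f\|_2^2\le D_2n^{-\frac{2\sigma}{2\sigma+3}}.
$$

*Both bounds also hold on $f_*+\mathcal F$, for a known integrable $f_*\ge0$ supported in $[0;1]$. In that case the coefficients of $f_*$ are subtracted from the empirical ones in (5), and $f_*$ is added to the result.*

The proviso in (a) only rules out a degenerate class. For $\sigma>3/(2p)$ the wavelet series of every $f\in\mathcal F$ converges uniformly, so the proviso just says that $\mathcal F\ne\{0\}$. This is clearly necessary, and it is assumed in [5] through the choice of a base function. The proviso holds whenever $\psi$ has more than $\sigma$ vanishing moments, the usual requirement for describing Besov spaces by wavelets. Indeed, $\mathcal F$ then contains small smooth bumps supported in $[\frac12;1]$.

**Proof of Theorem 1.** The letters $c,C$ denote positive constants that do not depend on $n,j,k$, on the unknown function, or on $\tilde f_n$.

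*Lower bound.* Take a nonzero continuous $b\in\mathcal F$ and let $f_0(x)=c\,b(2x-1)$, which is supported in $[\frac12;1]$. At all high levels $j$, its coefficients are a fixed multiple of the shifted coefficients of $b$ at level $j-1$. So $\|f_0\|_{\sigma pq}\le M/2$ if $c$ is small. Fix an interval $I=[a_1;a_2]\subset(\frac12;1)$, $a_1<a_2$, with $\min_If_0>0$ and $\int_{a_2}^1f_0>0$.

Choose $j$ with $m\le2^j\le Cm$ and larger than a sufficiently large constant. The set $S=\{k:\operatorname{supp}\psi_{jk}\subset I\}$ then satisfies $c2^j\le|S|\le2^j$. Define

$$
f_\omega=f_0+d\sum_{k\in S}\omega_k\psi_{jk},\qquad d=\tfrac M2\,2^{-j(\sigma+1/2)},\qquad\omega\in\{0,1\}^S. \tag{7}
$$

The perturbation has Besov norm at most $M/2$ and supremum norm at most $C2^{-j\sigma}\le\min_If_0$. Also, $f_\omega$ vanishes on $[0;\frac12]$. Hence $f_\omega\in\mathcal F$. The corresponding function $g_\omega$ in (1) is at least $\int_{a_2}^1f_0$ on $I$.

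Let $\omega,\omega'$ differ only at $k$, with $\omega_k=0$ and $\omega_k'=1$. Because $\int\psi=0$, the difference

$$
g_{\omega'}(u)-g_\omega(u)=2ud\int_u^1\psi_{jk}
$$

vanishes outside a subinterval of $I$ of length $N2^{-j}$. It is bounded by $Cd2^{-j/2}$. The likelihood ratio of the two Poisson laws is

$$
L=\exp\Big(\int_I\log\frac{g_{\omega'}}{g_\omega}\,dG^n-n\int_I(g_{\omega'}-g_\omega)\Big),
$$

so (2) gives

$$
\log\mathbf E_\omega L^2=n\int_I\frac{(g_{\omega'}-g_\omega)^2}{g_\omega}\le Cnd^22^{-2j}\le Cn2^{-j(2\sigma+3)}\le C.
$$

Consider an estimator with finite maximal risk, and put $T_k=\langle\tilde f_n-f_0,\psi_{jk}\rangle$. By the Cauchy–Schwarz inequality,

$$
d^2=\big(\mathbf E_\omega[LT_k]+\mathbf E_{\omega'}[d-T_k]\big)^2\le(\mathbf E_\omega L^2+1)\big(\mathbf E_\omega T_k^2+\mathbf E_{\omega'}(T_k-d)^2\big).
$$

Now apply Bessel's inequality, average over $\omega$, and pair the vertices in each coordinate:

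$$
\max_\omega\mathbf E_\omega\|\tilde f_n-f_\omega\|_2^2\ge\sum_{k\in S}2^{-|S|}\sum_\omega\mathbf E_\omega(T_k-d\omega_k)^2\ge c|S|d^2\ge c2^{-2j\sigma}\ge c\rho .
$$

*Upper bound.* Let $f\in\mathcal F$. At most $2^j+N$ of the coefficients at level $j$ are nonzero, so Hölder's inequality gives

$$
\|\beta_{j\cdot}\|_{l_2}\le\|\beta_{j\cdot}\|_{l_r}\le C2^{-j\sigma'},\qquad j\ge j_0. \tag{8}
$$

Likewise $\|\alpha_{j_0\cdot}\|_{l_2}\le C$, and therefore $\|f\|_1\le\|f\|_2\le C$. On $I_j(4/3)$ the coefficients of $f$ are those of $f_\varepsilon$. Hence, by the same use of Hölder's inequality,

$$
\sum_{k\in I_j(\theta)}|\beta_{jk}|^r\le C\,2^{j(1-r/2)}\,2^{-r\theta\sigma j},\qquad\theta\in\{1,4/3\},\quad j\ge j_1. \tag{9}
$$

By Parseval's identity, the risk over $\mathbb R$ is the sum of the risks of the individual coefficients. Those with $k\ge2^j$ vanish. We show that the omitted, the scaling and the thresholded coefficients each contribute at most $C\rho$.

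*Omitted coefficients.* The basis functions with $k<0$ vanish to the right of $N2^{-j_1}$. By Bessel's inequality, (i) and (4), their total contribution is at most

$$
\int_0^{N2^{-j_1}}f^2\le C2^{-8\sigma j_1/3}\le C\rho .
$$

By (8) and (4), the levels above $j_2$ contribute at most $C2^{-2j_2\sigma'}\le C\rho$.

*Scaling coefficients.* Lemma 1 with $\theta=4/3$ and $t=0$ bounds their contribution by $C2^{4j_1}/n\le Cm^3/n=C\rho$.

*Thresholded coefficients.* Fix $\theta\in\{1,4/3\}$ and $j_1\le j\le j_2$. Lemma 1 applies on $I_j(\theta)$, because $k\in I_j(1)$ implies $k2^{-j}>\varepsilon-N2^{-j}\ge\varepsilon/2$. With $s$ as in the lemma, put

$$
z=2^{\theta j}/m,\qquad t=4\log_+z .
$$

The threshold prescribed by (6) is then $ts$, and for both values of $\theta$

$$
2^js^2=\rho z^3,\qquad 2^{-2\theta\sigma j}=\rho z^{-2\sigma}.
$$

Let $R$ be the sum of the risks over $k\in I_j(\theta)$. If $z\le1$, then $t=0$ and (3) gives $R\le C\rho z^3$. If $z>1$, use (3), the bound $\min(\beta^2,\lambda^2)\le\lambda^{2-r}|\beta|^r$ and (9):

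$$
\begin{aligned}
R&\le Ct^{2-r}(2^js^2)^{1-r/2}\,2^{-r\theta\sigma j}+C2^js^2e^{-t}\\
&\le C\rho\,\big((\log z)^{2-r}z^{-\eta}+z^{-1}\big),\qquad \eta=r\Big(\sigma-\frac3r+\frac32\Big)>0.
\end{aligned}
$$

As $j$ varies, $z$ runs through a geometric progression with ratio $2^\theta$. These bounds therefore sum to at most $C\rho$, which proves (b).

*The shifted class.* Adding $f_*$ increases each $g_\omega$ and leaves their differences unchanged, so the lower bound persists, with $T_k$ computed from $\tilde f_n-f_*$. In the upper bound, the recentered empirical coefficients have errors $\xi$ of the form treated in Lemma 1. The bound on $\mathbf Ee^{|\xi|/s}$ depends on the intensity only through its $L^1$ norm, which grows by $\|f_*\|_1$. The rest of the argument is unchanged. □

## 4. Remarks on the assumptions

These remarks compare our formulation with that of [5]. They are not used in the proof.

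**The finest level.** For $p\le2$, every sequence $j_2(n)$ allowed by [5, Eq. (13)] satisfies (4). For $p>2$, that range contains sequences satisfying (4), but its lower end has to be raised to $2^{j_2}\ge c_0m$, as in (4). To see this, take (7) at level $j=j_2+1$, with all $\omega_k=0$ and with all $\omega_k=1$. The estimator has no coefficients at this level, so for one of these two functions its loss is at least $|S|d^2/4\ge c2^{-2\sigma j_2}$.

**Uniformity in (i).** For $p<2$, part (b) can fail if $A$ is allowed to depend on $f$. Put $\tau=4\sigma/3$ and let $\psi$ have more than $\tau$ vanishing moments. Choose $k<0$ and a nonnegative $b\in C_c^\infty(0;\infty)$ with $\langle b,\phi_{0k}\rangle\ne0$. For large $n$, let

$$
f(x)=c\,2^{-j_1(\tau-1/p)}\,b(2^{j_1}x).
$$

By scaling, the levels $j\ge j_1$ contribute a bounded amount to $\|f\|_{\tau pq}$. Each lower level has boundedly many nonzero coefficients, of size at most $C2^{j/2}\|f\|_1$, so it contributes at most $C2^{(j-j_1)(\tau+1-1/p)}$. For small $c$, the function $f$ thus lies in both Besov balls, and it vanishes in a neighborhood of zero. Yet the omitted coefficient satisfies

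$$
\alpha_{j_1k}^2\asymp2^{-2j_1(\tau+1/2-1/p)}\asymp\rho\,2^{j_1(2/p-1)},
$$

which is of larger order than $\rho$, whatever the thresholds.

## References

[1] P. Assouad, Deux remarques sur l'estimation, C. R. Acad. Sci. Paris Sér. I Math. 296 (1983) 1021–1024.

[2] R. Averkamp, C. Houdré, Wavelet thresholding for nonnecessarily Gaussian noise: functionality, Annals of Statistics 33 (2005) 2164–2193.

[3] L.D. Brown, M.G. Low, A constrained risk inequality with applications to nonparametric functional estimation, Annals of Statistics 24 (1996) 2524–2535.

[4] B. Ćmiel, Adaptive wavelet shrinkage approach to the Spektor–Lord–Willis problem, Journal of Multivariate Analysis 101 (2010) 1458–1470.

[5] B. Ćmiel, Poisson intensity estimation for the Spektor–Lord–Willis problem using a wavelet shrinkage approach, Journal of Multivariate Analysis 112 (2012) 194–206.

[6] B. Delyon, A. Juditsky, On minimax wavelet estimators, Applied and Computational Harmonic Analysis 3 (1996) 215–228.

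[7] D.L. Donoho, Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition, Applied and Computational Harmonic Analysis 2 (1995) 101–126.

[8] D.L. Donoho, I.M. Johnstone, G. Kerkyacharian, D. Picard, Wavelet shrinkage: asymptopia?, Journal of the Royal Statistical Society, Series B 57 (1995) 301–369.

[9] D.L. Donoho, I.M. Johnstone, G. Kerkyacharian, D. Picard, Density estimation by wavelet thresholding, Annals of Statistics 24 (1996) 508–539.

[10] A. Dudek, Z. Szkutnik, Minimax unfolding spheres size distribution from linear sections, Statistica Sinica 18 (2008) 1063–1080.

[11] J.F.C. Kingman, Poisson Processes, Oxford University Press, Oxford, 1993.

[12] P. Reynaud-Bouret, V. Rivoirard, Near optimal thresholding estimation of a Poisson intensity on the real line, arXiv:0810.5204.

[13] P. Rochet, A threshold regularization method for inverse problems, arXiv:1105.0490.

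[14] Z. Szkutnik, Unfolding spheres size distribution from linear sections with B-splines and EMDS algorithm, Opuscula Mathematica 27 (2007) 151–165.
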